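# Coupled Sketches Match the Best Shared-Basis Preconditioner up to a Constant in Spectral-Norm Online Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Shared-basis preconditioners save memory by describing all the second-moment blocks of a layer in one low-rank basis. They must be told which axis carries the basis, and they store a dense coefficient matrix for every block. We show that neither requirement is needed in online convex optimization over a domain of known spectral-norm diameter $D$. For $b\times m$ matrices, with $d=\min(b,m)$, we give a deterministic optimizer that keeps $O(r(b+m)\log^* d)$ numbers between rounds, in addition to the iterate. Its regret is $O\big(D\,\mathbb E\|\sum_t\varepsilon_tG_t\|_*+D\sqrt{dS_r}\big)$, where the $\varepsilon_t$ are random signs and $S_r$ is the gradient energy missed by the best pair of rank-$r$ row and column bases in hindsight. On the spectral-norm ball, every algorithm pays the first term when the signs of the gradients are randomized. For $r\le d/2$, our bound is within an absolute constant of the standard regret bound of every fixed preconditioner that is scalar outside such a pair of bases. A variant with $O((rb+m)\log d)$ memory similarly matches the block preconditioners of Yen et al., which store order $rb+r^2m$ numbers. Both results follow from one theorem for tensors of any order. We assume exact eigendecompositions and projections.

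## 1 Introduction

Non-diagonal preconditioners such as full-matrix Adagrad [2] and Shampoo [3] adapt to correlations among gradient coordinates, at a high cost in memory. Low-rank methods reduce this cost. Sketchy [4] and its successors [7] sketch the factors $\sum_tG_tG_t^\top$ and $\sum_tG_t^\top G_t$ separately. Yen, Duvvuri, Dhillon and Hsieh [1] group the weights by output neuron and represent every diagonal block in one shared basis, with a dense coefficient matrix for each block.

The work of Yen et al. raises three issues:

- The axis that carries the basis is chosen by hand, although they observe that the best grouping may vary between layers.
- The coefficient matrices make the memory quadratic in the rank, which they list as their limitation.
- Their bound on the escaped mass in terms of lower eigenvalues involves a quantity that depends on the run of the algorithm.

Behind these issues is a basic question: **can an optimizer that stores only a few vectors per axis do as well as the best shared-basis preconditioner chosen in hindsight?** We answer yes, up to a constant factor in the regret bound, for domains measured in the spectral norm. This is the geometry in which one-sided Shampoo improves on gradient descent [5, 6].

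Two observations guide the construction: a) a gradient can be explained by one basis on each axis even when neither Shampoo factor is close to low rank, so the axes have to be sketched jointly; b) a joint sketch accumulates spurious directions, and these can be discarded safely if its eigenvalues are shrunk by division instead of subtraction.

Our main result, Theorem 1, applies to tensors of any order. The optimizer competes with every way of splitting the gradients into a low-rank part on each axis and a remainder. It needs neither the horizon nor a bound on the gradients. Theorem 2 derives the matrix results stated in the abstract. Theorem 3 shows that, when no neuron dominates, the tail term is no larger than the one obtained from a separate SVD of every block. On some gradient sequences, our guarantee improves on those of [1, 3–7] by a factor of order $\sqrt d$.

**Notation.** Parameters and gradients lie in $\mathbb R^{d_1\times\cdots\times d_N}$. The unfolding of a tensor $Y$ along axis $i$ is $Y_{(i)}$. The operator $A^{[i]}$ applies the matrix $A$ along axis $i$, and $\bigotimes_iA_i=\prod_iA_i^{[i]}$. We write $\|\cdot\|_2,\|\cdot\|_F,\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\|Y\|_H^2=\langle Y,HY\rangle$. Eigenvalues $\lambda_l(\cdot)$ are in decreasing order. The iterated logarithm is $\log^*$. Inside $O(\cdot)$, logarithms are taken to be at least 1.

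## 2 Proposed Method

In round $t$, the learner plays $W_t$ in a closed convex set $\mathcal K$. It then receives a subgradient $G_t$ of a convex loss $f_t$, which may be chosen adaptively. The regret is

$$\mathrm{Regret}_T=\sum_{t\le T}f_t(W_t)-\inf_{W\in\mathcal K}\sum_{t\le T}f_t(W).$$

The learner knows $D>0$ and $d\ge1$ such that every $Y\in\mathcal K-\mathcal K$ satisfies

$$\|Y_{(i)}\|_2\le D\ \text{ for all } i,\qquad \|Y\|_F^2\le dD^2. \tag{1}$$

For a set of $b\times m$ matrices with spectral-norm diameter at most $D$, this holds with $d=\min(b,m)$.

### 2.1 Splitting the Gradient across Axes

Each axis is designated either *sketched* or *diagonal*. On a sketched axis, let $\Gamma_i(Y)=Y_{(i)}Y_{(i)}^\top$. On a diagonal axis, let $\Gamma_i(Y)$ be the diagonal part of this matrix. In both cases $\operatorname{Tr}\Gamma_i(Y)=\|Y\|_F^2$.

A *split of rank $k$* is a decomposition

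$$G_t=G_t^1+\dots+G_t^N+E_t,\qquad X_i=\sum_{t\le T}\Gamma_i(G_t^i),\qquad \sum_{i\text{ sketched}}\operatorname{rank}X_i\le k.$$

Our benchmark is the cost of the best such split:

$$\mathcal B_k=\inf\Big\{\sum_{i=1}^N\operatorname{Tr}X_i^{1/2}+\Big(d\sum_{t\le T}\|E_t\|_F^2\Big)^{1/2}\Big\}. \tag{2}$$

The $i$-th term is the bound that one-sided Shampoo, or slice-wise Adagrad on a diagonal axis, would have on the $i$-th part alone. The last term is the bound of scalar Adagrad on the remainder. The split and its bases are chosen after all the gradients are known.

**Why do separate sketches fail?** Let $b=m=d$, let $2d$ divide $T$, and let the gradients cycle through

$$e_1e_l^\top\quad\text{and}\quad e_le_1^\top,\qquad l=1,\dots,d. \tag{3}$$

One vector on each axis explains the whole sequence, so $\mathcal B_2\le\sqrt{2T}$. However, both Shampoo factors equal $\frac T2e_1e_1^\top+\frac T{2d}I$. The energy explained by one axis appears as a flat tail on the other.

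### 2.2 Coupled Sketches with Shared Bases

**How is one sketch updated?** A *level* has a threshold $\lambda>0$, a rank $K$, and a matrix $L_i\succeq I$ on each axis. Initially $L_i=I$. Given a gradient $G$, define

$$\tilde G=\lambda^{-1/2}\Big(\bigotimes_iL_i^{-1/2}\Big)G,\qquad x=\|\tilde G\|_F^2 .$$

Thus $x$ measures the energy that no axis has yet explained. A *step* first grows all axes simultaneously:

$$M_i=\frac{\Gamma_i(\tilde G)}{\max(x,1)},\qquad L_i^+=L_i^{1/2}(I+M_i)L_i^{1/2}. \tag{4}$$

The *mass* of the step is $\mu=\min(x,1)=\operatorname{Tr}M_i$. On a diagonal axis, the new state is $L_i^+$. On a sketched axis, we shrink:

$$s_i=\lambda_{K+1}(L_i^+),\qquad L_i\leftarrow\max\big(I,\ L_i^+/s_i\big). \tag{5}$$

The maximum is applied to eigenvalues, and $s_i=1$ if $K\ge d_i$. Hence $\operatorname{rank}(L_i-I)\le K$. The range of $L_i-I$ is the shared basis of axis $i$.

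To process a gradient, set $u=1$. While $x>u$, take a step, increase $u$ by one, and recompute $x$. The loop ends because $x\le\|G\|_F^2/\lambda$. Then take one *closing step*. If $x$ denotes the value at the end of the loop, the total mass spent on this gradient is

$$u-1+\min(x,1)\ \ge\ x. \tag{6}$$

The following lemma is the core of the analysis.

**Lemma 1** *Let $\Phi$ be the total mass of all steps that a level takes on a gradient sequence. Let $C_1,\dots,C_N\succeq0$ be any matrices that are diagonal on the diagonal axes and satisfy $\sum_{i\text{ sketched}}\operatorname{rank}C_i\le K/8$. Then*

$$\Phi\le8\sum_i\log\det(I+C_i)+\frac8\lambda\sum_t\Big\langle G_t,\Big(\bigotimes_i(I+C_i)^{-1}\Big)G_t\Big\rangle .$$

**How many levels are needed?** Fix an integer $k\ge1$. Start from $n_1=1$ and set

$$n_{j+1}=\begin{cases}\min(d,\ 2n_j)&\text{if } n_j<64k\text{ or some axis is diagonal},\\ \min\big(d,\ k\,2^{\sqrt{n_j/k}}\big)&\text{otherwise},\end{cases}$$

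until $n_{J+1}=d$. Every increase except possibly the last is by a factor of at least two. Given a guess $\beta$ for the size of the benchmark, define

$$a_j=\beta/n_j,\qquad \lambda_j=a_ja_{j+1},\qquad K_j=8\min(k,\lceil n_{j+1}\rceil).$$

Level $j\le J$ has weight $a_j$, threshold $\lambda_j$, rank $K_j$, and states $L_{j,i}$. When all axes are sketched, the ranks first grow geometrically, and only $O(\log^*d)$ levels have rank of order $k$.

**Forming the preconditioner.** We accumulate the levels and add their contributions over the axes:

$$A_{j,i}=\Big(I+\sum_{j'\le j}(L_{j',i}-I)\Big)^{-1},\qquad H=a_{J+1}\mathrm{Id}+\sum_{j=1}^Ja_j\sum_{i=1}^N(I-A_{j,i})^{[i]}. \tag{7}$$

This is a multiple of the identity plus a Kronecker sum of low-rank or diagonal matrices. It can be inverted by diagonalizing each axis separately.

---

**Algorithm 1** Coupled Shared-Basis Adagrad

Set $\eta=\sqrt{3N}\,D$, and set $\beta$ to the Frobenius norm of the first nonzero gradient. Initialize $L_{j,i}=I$ and $\Psi=0$. Rounds with $G_t=0$ change nothing.

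**for** $t=1,2,\dots$ **do**

1. Play $W_t$ and receive $G_t$.
2. Add $\|G_t\|_F^2/\beta$ to $\Psi$. At each level $j$, run the loop on $G_t$, adding $a_j$ to $\Psi$ for each step. Then add $a_j\min(x_j,1)$, where $x_j$ is the value of $x$ at the end of the loop.
3. As soon as $\Psi>360\beta$, double $\beta$, reset all $L_{j,i}=I$ and $\Psi=0$, and restart line 2.
4. Form $H_t$ by (7), and set $W_{t+1}=\arg\min_{W\in\mathcal K}\ \eta\langle G_t,W\rangle+\frac12\|W-W_t\|_{H_t}^2$.
5. Take the closing step at every level.

**end for**

---

### 2.3 Regret Bound Analysis

All proofs are in the Appendix.

**Theorem 1** *Assume (1). For every $T$ and every sequence of convex losses, Algorithm 1 satisfies*

$$\mathrm{Regret}_T\le2500\,N\,D\,\mathcal B_k .$$

*If all axes are sketched, its state between rounds, apart from the iterate, consists of $O(k\log^*d\cdot\sum_id_i)$ real numbers. In general, the count is*

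$$O\Big(\log d\cdot\Big(k\sum_{i\text{ sketched}}d_i+\sum_{i\text{ diagonal}}d_i\Big)\Big).$$

We now take $N=2$ and $G_t\in\mathbb R^{b\times m}$, with $d=\min(b,m)$. The columns correspond to output neurons. Define

$$\mathrm{Rad}=\mathbb E\Big\|\sum_t\varepsilon_tG_t\Big\|_*,\qquad S_r=\min_{P,Q}\sum_t\|(I-P)G_t(I-Q)\|_F^2 .$$

Here the $\varepsilon_t$ are independent uniform signs, and $P,Q$ range over orthogonal projections of rank at most $r$.

For a fixed positive definite operator $H$ on $\mathbb R^{b\times m}$, projected gradient descent preconditioned by $H$, with the best step size, has the standard regret bound $D\cdot\mathrm{Val}(H)$, where

$$\mathrm{Val}(H)=\Big(\omega(H)\sum_t\|G_t\|_{H^{-1}}^2\Big)^{1/2},\qquad \omega(H)=\max_{\|Y\|_2\le1}\|Y\|_H^2 .$$

We compare with two classes of preconditioners.

- The class $\mathcal P_r$ contains every $H\succ0$ that acts as a scalar on $\{Y:Y=(I-P)Y(I-Q)\}$ for some $P,Q$ of rank at most $r$. Its action on the orthogonal complement is arbitrary. The class includes all Kronecker products and sums of factors of the form "scalar plus rank $r$".
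- The class $\mathcal P_r^{\rm blk}$ is the family of [1]. Here $H$ acts on column $i$ as $BR^{(i)}B^\top+\rho_iI$, where $B\in\mathbb R^{b\times r}$ has orthonormal columns, $R^{(i)}\succeq0$, and $\rho_i>0$.

**Theorem 2** *Let $\mathcal K\subset\mathbb R^{b\times m}$ have spectral-norm diameter at most $D$, so that $\mathrm{Regret}_T\le5000\,D\,\mathcal B_k$. Let $r\ge1$ be an integer.*

*(a) Suppose both axes are sketched and $k=4r$. The state has size $O(r(b+m)\log^*d)$, and*

$$\mathcal B_k\le7\,\mathrm{Rad}+\sqrt{dS_r}\le\big(7+\sqrt{3d/r}\big)\mathrm{Rad}.$$

*If $r\le d/2$, then also $\mathcal B_k\le9\inf_{H\in\mathcal P_r}\mathrm{Val}(H)$.*

*(b) Suppose the input axis is sketched, the output axis is diagonal, and $k=r\le b/2$. The state has size $O((rb+m)\log d)$, and $\mathcal B_k\le5\inf_{H\in\mathcal P_r^{\rm blk}}\mathrm{Val}(H)$.*

The term $\mathrm{Rad}$ is necessary regardless of memory. On the ball $\|W\|_2\le D/2$, consider the losses $\varepsilon_t\langle G_t,W\rangle$ for a fixed sequence $G_t$. Any online algorithm has expected loss zero, so its expected regret is $\frac D2\mathrm{Rad}$. The quantities $\mathrm{Rad}$ and $S_r$ do not change under sign flips. Thus, whenever $\sqrt{dS_r}=O(\mathrm{Rad})$, part (a) is within a constant of the best worst-case regret over the sign patterns of that sequence.

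Part (b) shows that, in this geometry, the $r^2m$ block coefficients can improve the regret bound by at most a constant factor.

The tail term can also be expressed through the individual blocks $H^{(i)}=\sum_tG_te_ie_i^\top G_t^\top$.

**Theorem 3** *Suppose $H^{(i)}\preceq\frac\kappa m\sum_{i'}H^{(i')}$ for every $i$. Then, for integers $p\ge1$ and $r\ge\kappa p$,*

$$S_r\le\sum_{i=1}^m\sum_{l>p}\lambda_l(H^{(i)}).$$

The hypothesis holds for single-example gradients $G_t=z_t\delta_t^\top$ of a fully connected layer whenever $\max_i\delta_{t,i}^2\le\kappa\|\delta_t\|^2/m$ for all $t$. Under this hypothesis, shared bases of rank $\kappa p$ leave no more energy than $m$ separate SVDs of rank $p$.

### 2.4 Comparison with Other Methods

Table 1 lists the gradient-dependent factor in each regret bound. We write $L=\sum_tG_tG_t^\top$ and $R=\sum_tG_t^\top G_t$. The largest gradient rank is $q$, and $\rho,\rho_i$ are escaped masses.

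Table 1: State size and regret guarantee for a $b\times m$ layer, up to constants.

| Algorithm | State | Regret factor | On sequence (3) |
|---|---|---|---|
| Shampoo [3] | $b^2+m^2$ | $\sqrt q\operatorname{Tr}L^{1/4}\operatorname{Tr}R^{1/4}$ | $\Omega(\sqrt{dT})$ |
| Sketched Shampoo [4, 7] | $r(b+m)$ | the same, plus tail terms | $\Omega(\sqrt{dT})$ |
| One-sided Shampoo [5, 6] | $b^2$ | $\operatorname{Tr}L^{1/2}$ | $\Omega(\sqrt{dT})$ |
| S-ASGO, mirror descent [7] | $rb$ | $\operatorname{Tr}L^{1/2}+b\sqrt\rho$ | $\Omega(\sqrt{dT})$ |
| Shared basis [1] | $rb+r^2m$ | $\sum_i\operatorname{Tr}(H^{(i)})^{1/2}+b\sum_i\sqrt{\rho_i}$ | $\Omega(\sqrt{dT})$ |
| Theorem 2(a) | $r(b+m)\log^*d$ | $\mathrm{Rad}+\sqrt{dS_r}$ | $O(\sqrt T)$ |

The last column evaluates the guarantees. It is not a lower bound on the actual regret of the other methods. The dual-averaging variant of S-ASGO has a dimension-free tail term, but retains the leading term $\operatorname{Tr}L^{1/2}$.

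Our benchmark also recovers the one-sided bounds. Frequent Directions of rank $k$ guarantees $\lambda_{k+1}(L)\le\rho$. Assigning the top $k$ eigenvectors of $L$ to the first axis therefore gives $\mathcal B_k\le\operatorname{Tr}L^{1/2}+b\sqrt\rho$. With a diagonal output axis, assigning everything to that axis gives $\mathcal B_k\le\sum_i(\operatorname{Tr}H^{(i)})^{1/2}$, which is at most the first term of the bound in [1].

Each step needs the leading $K_j+1$ eigenpairs on every sketched axis, much as in Sketchy. Level $j$ takes one closing step per round, and at most $360n_j+1$ further steps for each value of $\beta$.

## 3 Related Work

**Structured preconditioners.** One-sided Shampoo was analyzed in [5, 6]. Later work addresses its projection step [16, 17]. Kronecker-sum preconditioning appears in CASPR [14]. Foster, Rakhlin and Sridharan [15] relate empirical Rademacher regret bounds to decoupling inequalities, without a memory constraint. The first term of (2) is a form of the latent trace norm [22].

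**Coupled factor updates.** Whitening the other axes before updating a factor is the flip-flop iteration for matrix normal models [11], and it underlies KL-Shampoo [10]. Low-rank variants of KL-Shampoo are developed in [12, 13]. The growth rule (4) borrows this coupling. We know of no regret guarantee for such sketches against the best bases in hindsight. Charging the same mass to every axis parallels the primal-dual algorithm for vertex cover [20].

**Frequent Directions.** Rule (5) applies the Misra–Gries decrement [9] to logarithms of eigenvalues, whereas Frequent Directions [8] applies it to the eigenvalues themselves. Log-determinant potentials are standard in second-order online learning [21]. The new ingredients here are the coupled potential argument of Lemma 1, its stability under (5), and the schedule of levels.

## 4 Conclusions

On domains measured in the spectral norm, a few coupled sketches match, up to a constant, the regret bound of the best shared-basis preconditioner in hindsight. The optimizer learns how to divide the gradients among the axes. Its memory is linear in the rank, up to an iterated logarithm when all axes are sketched and a logarithm otherwise.

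## Limitation

The results are theoretical, and the constants are large. We count real numbers retained between rounds, excluding the iterate and temporary workspace. Eigendecompositions and the projection in line 4 are assumed exact, and the projection may be expensive. Per-block coefficients may still help in other geometries or in practice. We prove no memory lower bound for unrestricted algorithms, and we do not know whether the factor $\log^*d$ can be removed.

## 5 Appendix

We use two elementary facts throughout. First, $\langle Y,A^{[i]}Y\rangle=\operatorname{Tr}(A\,\Gamma_i(Y))$, provided that $A$ is diagonal when axis $i$ is diagonal. Second, operators on different axes commute, so for $0\preceq A_i\preceq I$,

$$\mathrm{Id}-\bigotimes_iA_i\preceq\sum_i(I-A_i)^{[i]}. \tag{8}$$

### 5.1 Proof of Lemma 1

Define the potentials

$$\theta_i(L)=\log\det(I+C_i)-\log\det\big(I+C_i^{1/2}L^{-1}C_i^{1/2}\big).$$

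Each $\theta_i$ is nondecreasing in $L$, vanishes at $I$, and is at most $\log\det(I+C_i)$. Also define

$$\xi_t=\lambda^{-1}\Big\langle G_t,\Big(\bigotimes_i(I+C_i)^{-1}\Big)G_t\Big\rangle .$$

**Loss from shrinking.** Growth increases $\log\det L_i$ by $\log\det(I+M_i)\le\mu$. Shrinking decreases it by at least $(K+1)\log s_i$. Since $\log\det L_i$ starts at zero and stays nonnegative,

$$(K+1)\sum_{\text{steps}}\log s_i\le\Phi .$$

The shrunk state is at least $L_i^+/s_i$ in the semidefinite order. Replacing $L$ by $L/s_i$ lowers $\theta_i$ by at most $\operatorname{rank}(C_i)\log s_i$. Hence all the shrinking together lowers $\sum_i\theta_i$ by at most

$$\frac{\Phi}{K+1}\sum_{i\text{ sketched}}\operatorname{rank}C_i\le\frac\Phi8. \tag{9}$$

**Gain from growth.** Consider a step in round $t$, and put

$$U_i=\big(I+L_i^{-1/2}C_iL_i^{-1/2}\big)^{-1}.$$

This matrix is diagonal on a diagonal axis. Since $\det(I+C_i^{1/2}L^{-1}C_i^{1/2})=\det(L+C_i)/\det L$, we have

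$$\begin{aligned}\theta_i(L_i^+)-\theta_i(L_i)&=\log\det(I+M_i)-\log\det\big(I+M_i^{1/2}U_iM_i^{1/2}\big)\\&\ge\operatorname{Tr}\big[(I+M_i)^{-1}M_i^{1/2}(I-U_i)M_i^{1/2}\big]\\&\ge\tfrac12\operatorname{Tr}\big[(I-U_i)M_i\big]\ \ge\ 0 .\end{aligned}$$

The first inequality is concavity of $\log\det$, and the second uses $M_i\preceq I$.

Next,

$$L_i^{-1/2}U_iL_i^{-1/2}=(L_i+C_i)^{-1}\preceq(I+C_i)^{-1},$$

so $\langle\tilde G,(\bigotimes_iU_i)\tilde G\rangle\le\xi_t$. Summing over the axes and applying (8) gives

$$\sum_i\big(\theta_i(L_i^+)-\theta_i(L_i)\big)\ge\frac{x-\xi_t}{2\max(x,1)}. \tag{10}$$

Call the step *good* if $x\ge2\xi_t$, and *bad* otherwise. By (10), a good step gains at least $\mu/4$. A bad step has nonnegative gain.

**Mass of the bad steps.** The $u$-th step of the loop is taken only if $x>u$. If it is bad, then $u<2\xi_t$. The bad loop steps of round $t$ therefore have total mass at most $2\xi_t$. A bad closing step has mass at most $x<2\xi_t$. Thus the good steps have total mass at least $\Phi-4\sum_t\xi_t$.

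Combining this with (9) and the upper bound on the potentials,

$$\frac14\Big(\Phi-4\sum_t\xi_t\Big)-\frac\Phi8\le\sum_i\log\det(I+C_i).$$

Rearranging proves the lemma. ∎

### 5.2 Proof of Theorem 1

An *epoch* is a period during which $\beta$ is constant. Each round belongs to the epoch in which it reaches line 4. Let $\Phi_j$ be the mass of level $j$ over the rounds of an epoch. At the end of the last of these rounds,

$$\Psi=\frac1\beta\sum_t\|G_t\|_F^2+\sum_{j=1}^Ja_j\Phi_j\le360\beta. \tag{11}$$

**Lemma 2** *For every $W\in\mathcal K$, the rounds of an epoch with guess $\beta$ satisfy*

$$\sum_t\langle G_t,W_t-W\rangle\le360\sqrt{3N}\,D\beta .$$

**Proof of Lemma 2**

Write $Y_t=W_t-W$. The optimality condition in line 4 gives the usual mirror-descent inequality

$$\langle G_t,Y_t\rangle\le\frac{\|Y_t\|_{H_t}^2-\|Y_{t+1}\|_{H_t}^2}{2\eta}+\frac\eta2\|G_t\|_{H_t^{-1}}^2. \tag{12}$$

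We first bound the last term. Let $T_0=\mathrm{Id}$ and $T_j=\bigotimes_iA_{j,i}$, evaluated at line 4. These operators decrease with $j$. Since $A_{j,i}\preceq L_{j,i}^{-1}$, we have $\langle G_t,T_jG_t\rangle\le\lambda_jx_j$ for $j\ge1$.

Put $F_j=T_{j-1}-T_j$ for $j\le J$, and $F_{J+1}=T_J$. The $F_j$ are positive semidefinite and sum to $\mathrm{Id}$. For $j\le J$, inequality (8) gives

$$F_j\preceq\mathrm{Id}-T_j\preceq\sum_i(I-A_{j,i})^{[i]}.$$

Therefore $H_t\succeq\sum_{j\le J+1}a_jF_j$. For every $Y$,

$$2\langle G_t,Y\rangle-\|Y\|_{H_t}^2\le\sum_j\big(2\langle G_t,F_jY\rangle-a_j\langle Y,F_jY\rangle\big)\le\sum_j\frac{\langle G_t,F_jG_t\rangle}{a_j}.$$

Maximize over $Y$, and use $F_j\preceq T_{j-1}$ and $\lambda_j=a_ja_{j+1}$. This yields

$$\|G_t\|_{H_t^{-1}}^2\le\frac{\|G_t\|_F^2}\beta+\sum_{j=1}^Ja_jx_j .$$

By (6) and (11), the sum over the epoch is at most $360\beta$.

We next bound the increase of $\|Y\|_H^2$ for $Y\in\mathcal K-\mathcal K$. After a reset, $H=(\beta/d)\mathrm{Id}$, so $\|Y\|_H^2\le\beta D^2$ by (1). The operator $H$ is nondecreasing in every $L_{j,i}$, so shrinking cannot increase $\|Y\|_H^2$.

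Suppose that a step of mass $\mu$ at level $j'$ adds $\Delta=L_{j',i}^{1/2}M_iL_{j',i}^{1/2}$ on axis $i$. For $j\ge j'$, the matrix $A=A_{j,i}$ decreases to $A'=(A^{-1}+\Delta)^{-1}$. We have

$$0\preceq A-A'\preceq A\Delta A,\qquad A^2\preceq A\preceq L_{j',i}^{-1}.$$

It follows that $\operatorname{Tr}(A-A')\le\operatorname{Tr}(L_{j',i}^{-1}\Delta)=\mu$. By (1), $\langle Y,(A-A')^{[i]}Y\rangle\le D^2\mu$. Since $\sum_{j=j'}^Ja_j\le2a_{j'}$, the step increases $\|Y\|_H^2$ by at most $2ND^2a_{j'}\mu$, uniformly in $Y$.

Let $t_0$ be the first round of the epoch. Summing the differences in (12) gives at most

$$\|Y_{t_0}\|_{H_{t_0}}^2+\sum_{t>t_0}\big(\|Y_t\|_{H_t}^2-\|Y_t\|_{H_{t-1}}^2\big)\le\beta D^2+2ND^2\sum_ja_j\Phi_j\le3N\cdot360\beta D^2 .$$

Substituting both bounds and $\eta=\sqrt{3N}D$ into (12) proves the lemma. ∎

Now fix any split of rank $k$ of the gradients received in rounds $1,\dots,T$. Let $\sigma_l$ list the square roots of the eigenvalues of all the matrices $NX_i$. Put

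$$\Sigma=\sum_l\sigma_l,\qquad S=\sum_t\|E_t\|_F^2,\qquad \beta_*=\Sigma+\sqrt{dS}.$$

Then $\beta_*$ is at most $\sqrt N$ times the cost of the split. By the triangle inequality,

$$\Big(\sum_t\|G_t\|_F^2\Big)^{1/2}\le\sum_i(\operatorname{Tr}X_i)^{1/2}+\sqrt S\le\beta_*. \tag{13}$$

**Lemma 3** *An epoch with $\beta\ge\beta_*$ does not trigger line 3 during rounds $1,\dots,T$.*

**Proof of Lemma 3**

Run the epoch through any given round with line 3 disabled. Since $\Psi$ is nondecreasing, it suffices to show that $\Psi\le360\beta$ at the end of that round.

At level $j$, obtain $C_i$ from $NX_i/\lambda_j$ by setting all eigenvalues that are at most 1 to zero. The total rank on the sketched axes is at most $k$. It is also at most

$$\Sigma/\sqrt{\lambda_j}\le\beta/a_{j+1}=n_{j+1}.$$

Thus Lemma 1 applies.

The operator $\bigotimes_i(I+C_i)^{-1}$ is bounded above by $\mathrm{Id}$ and by each $((I+C_i)^{-1})^{[i]}$. Applying Cauchy–Schwarz to the split gives

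$$\sum_t\xi_t\le\frac{2N}{\lambda_j}\sum_i\operatorname{Tr}\big[(I+C_i)^{-1}X_i\big]+\frac{2S}{\lambda_j}\le2\sum_l\min\Big(\frac{\sigma_l^2}{\lambda_j},1\Big)+\frac{2S}{\lambda_j}.$$

Since $\min(y,1)\le\frac32\log(1+y)$ for $y\ge0$, Lemma 1 yields

$$\Phi_j\le32\sum_l\log\Big(1+\frac{\sigma_l^2}{\lambda_j}\Big)+\frac{16S}{\lambda_j}. \tag{14}$$

We multiply by $a_j$ and sum over the levels. The last term contributes

$$16S\sum_{j=1}^J\frac{n_{j+1}}\beta\le\frac{48dS}\beta\le48\beta. \tag{15}$$

For levels governed by the first rule of the schedule, $a_j=\beta2^{1-j}$ and $\lambda_j\ge a_j^2/2$. For any $\sigma\ge0$, these levels satisfy

$$\sum_ja_j\log\Big(1+\frac{\sigma^2}{\lambda_j}\Big)\le2\int_0^\infty\log\Big(1+\frac{2\sigma^2}{v^2}\Big)dv=2\sqrt2\,\pi\sigma\le9\sigma. \tag{16}$$

Here the $j$-th term is compared with the integral over $[a_j/2,a_j]$. Summing over the $\sigma_l$ gives at most $9\beta$.

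The second rule is used only when all axes are sketched, so at most $k$ of the $\sigma_l$ are nonzero. Put $y_j=n_j/k\ge64$. Then $y_{j+1}\le2^{\sqrt{y_j}}$ and $\Sigma/(k\sqrt{\lambda_j})\le y_{j+1}$. Using $\log(1+z^2)\le2\log(1+z)$ and concavity,

$$a_j\sum_l\log\Big(1+\frac{\sigma_l^2}{\lambda_j}\Big)\le2ka_j\log(1+y_{j+1})\le\frac{2\beta}{\sqrt{y_j}}. \tag{17}$$

Since $2^{\sqrt y}\ge4y$ for $y\ge64$, the values $y_j$ of successive such levels grow by a factor of at least four. The sum of (17) is therefore at most $\beta/2$.

Combining (13)–(17),

$$\Psi\le\beta+48\beta+32\big(9\beta+\beta/2\big)=353\beta,$$

which proves the lemma. ∎

**Proof of Theorem 1**

The initial guess is at most $\beta_*$ by (13). By Lemma 3, only guesses below $\beta_*$ are doubled. The last guess is therefore at most $2\beta_*$, and all the guesses sum to at most $4\beta_*$. Convexity and Lemma 2 give

$$\mathrm{Regret}_T\le1440\sqrt{3N}\,D\beta_* .$$

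Taking the infimum over splits proves the regret bound, since $1440\sqrt3<2500$.

A sketched axis stores $O(d_iK_j)$ numbers at level $j$, and a diagonal axis stores $d_i$. There are at most $\lceil\log_2d\rceil$ levels, which gives the general memory bound.

Suppose that all axes are sketched. The levels with $n_{j+1}<k$ have total rank at most $16k$. At most seven other levels have $n_j<64k$. For $y\ge256$, two applications of $y\mapsto2^{\sqrt y}$ give at least $2^y$, so only $O(\log^*d)$ levels remain. Hence $\sum_jK_j=O(k\log^*d)$. ∎

### 5.3 Proof of Theorem 2

For a finite family of matrices $F=(F_t)$, define

$$\nu_1(F)=\operatorname{Tr}\Big(\sum_tF_tF_t^\top\Big)^{1/2},\qquad \nu_2(F)=\operatorname{Tr}\Big(\sum_tF_t^\top F_t\Big)^{1/2}.$$

These are the nuclear norms of the horizontal and vertical concatenations. They are therefore norms, and they do not increase when the matrices are multiplied by contractions. We use the noncommutative Khintchine inequality in the following form.

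**Lemma 4 ([18]; constant from [19])** *Every finite family of matrices has a decomposition $F_t=F_t'+F_t''$ with*

$$\nu_1(F')+\nu_2(F'')\le\sqrt3\ \mathbb E\Big\|\sum_t\varepsilon_tF_t\Big\|_* .$$

The real rectangular case follows from the complex square case by padding with zeros, compressing, and taking real parts.

We also need two simple bounds. For $X\succeq0$,

$$\sum_{l>r}\lambda_l(X)\le\lambda_{r+1}(X)^{1/2}\operatorname{Tr}X^{1/2}\le\frac{(\operatorname{Tr}X^{1/2})^2}r. \tag{18}$$

For $H\succ0$, duality gives $\|Z\|_*\le\omega(H)^{1/2}\|Z\|_{H^{-1}}$. Hence, for every family $F$,

$$\mathbb E\Big\|\sum_t\varepsilon_tF_t\Big\|_*\le\Big(\omega(H)\sum_t\|F_t\|_{H^{-1}}^2\Big)^{1/2}. \tag{19}$$

**Part (a).** Let $P,Q$ attain $S_r$, and write

$$G_t=PG_t+(I-P)G_tQ+E_t,\qquad \sum_t\|E_t\|_F^2=S_r .$$

Apply Lemma 4 to $PG_t$, and multiply both parts by $P$ on the left. We obtain $PG_t=F_t'+F_t''$, with all columns in the range of $P$ and

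$$\nu_1(F')+\nu_2(F'')\le\sqrt3\,\mathrm{Rad}.$$

Let $Q'$ project onto the top $r$ eigenvectors of $\sum_tF_t''^\top F_t''$. Assign $F_t''Q'$ to axis 2, where it has rank at most $r$ and cost at most $\nu_2(F'')$. Assign $F_t'+F_t''(I-Q')$ to axis 1, where it has rank at most $r$. By Cauchy–Schwarz and (18),

$$\nu_1\big(F''(I-Q')\big)\le\Big(r\sum_t\|F_t''(I-Q')\|_F^2\Big)^{1/2}\le\nu_2(F'').$$

Thus $PG_t$ has a split of rank $2r$, with no remainder and cost at most $2\sqrt3\,\mathrm{Rad}$. The transposed argument does the same for $(I-P)G_tQ$. Ranks and costs are subadditive, so

$$\mathcal B_{4r}\le4\sqrt3\,\mathrm{Rad}+\sqrt{dS_r}\le7\,\mathrm{Rad}+\sqrt{dS_r}.$$

For the second inequality, apply Lemma 4 to $G_t$ itself. Project out the top $r$ eigenvectors of $\sum_tG_t'G_t'^\top$ on the left and of $\sum_tG_t''^\top G_t''$ on the right. By (18),

$$\sqrt{S_r}\le\frac{\nu_1(G')+\nu_2(G'')}{\sqrt r}\le\sqrt{3/r}\ \mathrm{Rad}.$$

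Finally, let $H\in\mathcal P_r$ act as the scalar $\rho$ on the associated subspace, and let $r\le d/2$. That subspace contains a partial isometry of rank $d-r$, so $\omega(H)\ge\rho d/2$. The subspace and its orthogonal complement are both invariant under $H$, so $\sum_t\|G_t\|_{H^{-1}}^2\ge S_r/\rho$. Hence $\sqrt{dS_r}\le\sqrt2\,\mathrm{Val}(H)$. By (19), $\mathrm{Rad}\le\mathrm{Val}(H)$. Together these give $\mathcal B_{4r}\le9\,\mathrm{Val}(H)$.

**Part (b).** Fix $H\in\mathcal P_r^{\rm blk}$ and put $P=BB^\top$. Consider the family $F_{t,i}=PG_te_ie_i^\top$. The operator $H$ is block diagonal and commutes with left multiplication by $P$, so

$$\sum_{t,i}\|F_{t,i}\|_{H^{-1}}^2\le\sum_t\|G_t\|_{H^{-1}}^2 .$$

By Lemma 4 and (19), there is a decomposition $F_{t,i}=F_{t,i}'+F_{t,i}''$ with

$$\nu_1(F')+\nu_2(F'')\le\sqrt3\,\mathrm{Val}(H).$$

Assign $\sum_iPF_{t,i}'e_ie_i^\top$ to axis 1. Its rank is at most $r$, and its cost is at most $\nu_1(F')$. Assign $\sum_iPF_{t,i}''e_ie_i^\top$ to the diagonal axis 2. Its cost is at most

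$$\sum_i\Big(\sum_t\|F_{t,i}''e_i\|^2\Big)^{1/2}\le\nu_2(F'').$$

To see this inequality, stack the $F_{t,i}''$ vertically and group the rows by $i$. The left side is the nuclear norm of the block-diagonal part that keeps column $i$ in row group $i$. Taking a block-diagonal part does not increase the nuclear norm. The two assigned parts sum to $PG_t$.

It remains to split $(I-P)G_t$. Let $\tau_i=\sum_t\|(I-P)G_te_i\|^2$. Then

$$\sum_i\frac{\tau_i}{\rho_i}\le\sum_t\|G_t\|_{H^{-1}}^2 .$$

Let $\mathcal I$ index the $d'=\min(m,b-r)\ge d/2$ largest values of $\rho_i$. Place orthonormal vectors from $\ker P$ in the columns indexed by $\mathcal I$, and zeros elsewhere. This matrix shows that $\omega(H)\ge\sum_{i\in\mathcal I}\rho_i$.

Assign the columns in $\mathcal I$ to the diagonal axis. By Cauchy–Schwarz, their cost is $\sum_{i\in\mathcal I}\sqrt{\tau_i}\le\mathrm{Val}(H)$. Assign the other columns to $E_t$. Each of them has $\rho_i\le\omega(H)/d'$, so

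$$d\sum_{i\notin\mathcal I}\tau_i\le2\,\omega(H)\sum_i\frac{\tau_i}{\rho_i}\le2\,\mathrm{Val}(H)^2 .$$

The total cost is at most $(\sqrt3+1+\sqrt2)\,\mathrm{Val}(H)\le5\,\mathrm{Val}(H)$. ∎

### 5.4 Proof of Theorem 3

Let $\bar H=\frac1m\sum_iH^{(i)}$. Taking $P$ to be its top-$r$ eigenprojection and $Q=0$ gives

$$S_r\le m\sum_{l>r}\lambda_l(\bar H).$$

If $\bar H$ has rank at most $r$, there is nothing to prove. Otherwise, let $\zeta=\lambda_{r+1}(\bar H)>0$. Let $A$ have the eigenvectors of $\bar H$ and the eigenvalues $\min(1,\zeta/\lambda_l(\bar H))$, with value 1 on the kernel.

By hypothesis, $A^{1/2}H^{(i)}A^{1/2}\preceq\kappa\zeta I$. Since $A$ is a contraction, each eigenvalue of this matrix is at most the corresponding eigenvalue of $H^{(i)}$. Therefore

$$\sum_{l>p}\lambda_l(H^{(i)})\ge\operatorname{Tr}(AH^{(i)})-p\kappa\zeta .$$

Sum over $i$, and use $\operatorname{Tr}(A\bar H)=r\zeta+\sum_{l>r}\lambda_l(\bar H)$ and $r\ge\kappa p$. We obtain

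$$\sum_i\sum_{l>p}\lambda_l(H^{(i)})\ge m\sum_{l>r}\lambda_l(\bar H)\ge S_r .\qquad∎$$
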